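# A Precision Plateau and a Cubic Error Law in Fixed-Point Grover Emulation with Rounding to Nearest

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum computing emulators often store amplitudes in fixed-point format, and each additional fractional bit is expected to halve their error. Choi, Lee, Choi and Lee supported this rule for a truncating emulator of Grover's algorithm. We ask whether it survives when the same emulator rounds to nearest, and show that it fails in both directions. Consider one marked item among $N=2^n$, with $f$ fractional bits and $n\to\infty$. When $f-n$ and $7n/6-f$ both tend to infinity, each bit divides the $\ell_2$ error of the output distribution by eight. When $n$ is even and $3n/2-n/200\le f\le 3n/2-3$, the error is asymptotic to
$$4\cdot 12^{1/3}\,|\zeta(-1/3)|\,N^{-2/3},$$
which does not depend on $f$. For odd $n$ and $|f-3n/2|\le n/200$, the error is smaller than this by a power of $N$. For even $n$, we also show that the squared norm of the state deviates from one by at least a constant times $N^{-2/3}$ during the run, for every $n/2\le f\le 3n/2-3$. The results concern the actual deterministic computation and use no statistical model of round-off.

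## 1. Introduction

Emulators allow quantum algorithms to be tested on classical hardware, and several have been built for Grover's search algorithm [1, 2, 3]. Their memory grows with both the number of amplitudes and the word length. A designer therefore needs to know how much accuracy an additional bit provides.

Choi, Lee, Choi and Lee [4] studied this for a fixed-point Grover emulator that truncates. They derived the bound $O(2^{n-f})$ for the $\ell_2$ error, observed that each bit approximately halves it, and fitted the design formula $\ell_2=2^{n-f-1.03}$. Truncation is biased, so rounding to nearest is the obvious improvement. In this paper we ask: *once the bias is removed, does every additional bit still help, and by how much?*

Statistical theories of round-off do not settle this question. Betelu [5] models the errors of circuit simulation as independent variables and gives worst-case bounds when they are biased. For discretized linear maps, independence and central limit theorems have been proved by averaging over initial points [6, 7]. An emulator, however, follows one orbit from a very special initial point.

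That initial point produces a resonance. For even $n$, the quantity being rounded initially advances by exactly $1/q$ per iteration, where $q=2^{3n/2-f-2}$ (take $f\le 3n/2-3$). The rounding errors then nearly repeat with period $q$ for about $N^{1/3}$ iterations, and each period leaves a net bias. An extra bit halves each rounding error, but it also halves $q$ and so doubles the number of periods. The two effects cancel.

Two earlier ideas enter our analysis. The first is that a flat boundary point with rational slope contributes an explicit main term to a lattice-point count. This goes back to Randol [8], Colin de Verdière [9], and Müller and Nowak [10]. Here the slope's denominator grows with $n$, and the curve itself depends on all earlier rounding errors. The second is the approximation of a discretized rotation by a piecewise smooth Hamiltonian flow, developed by Reeve-Black and Vivaldi [11] for rotations near a quarter turn.

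Our contributions, all for one marked item and large $n$, are the following.

1. **Cubic Error Law.** For rounding to nearest and $f\ge n$, we determine $\ell_2$ up to $O(N^{-1/2})$. If $f-n\to\infty$ and $7n/6-f\to\infty$, then $\ell_2\sim C_1 8^{n-f}$ with $C_1\approx 9.27\times10^{-4}$ (Theorem 1).

2. **Precision Plateau.** For rounding to nearest, even $n$, and $3n/2-n/200\le f\le 3n/2-3$, we prove $\ell_2\sim C_2N^{-2/3}$ with $C_2\approx2.54$. The plateau is absent for odd $n$ in this range. For even $n$ and $|f-3n/2|\le n/200$, the same resonance gives a second-order term for truncation (Theorem 2).

3. **Design Consequences.** For rounding to nearest and even $n$, the norm of the state shows the same plateau whenever $f-4n/3\to\infty$ and $f\le 3n/2-3$ (Theorem 3). A constant-factor improvement in norm accuracy can therefore cost at least $n/200-3$ bits. For $|f-3n/2|\le n/200$, rescaling the initial state by $2^{-1/2}$ removes the resonance.

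Section 2 defines the emulator and lists the published estimates we use. Section 3 proves the error laws. Section 4 compares them with the measurements in [4] and draws the design consequences. Section 5 concludes with what remains open.

## 2. Rounded Grover Emulation: A Preliminary

Throughout, $n$ is large. We write $X\ll Y$ for $X=O(Y)$, and $X\asymp Y$ if $X\ll Y\ll X$. Implied constants are absolute, except that they may depend on a small exponent $\epsilon$. We put $e(u)=e^{2\pi iu}$ and write $\|u\|$ for the distance from $u$ to $\mathbb Z$.

### 2.1. The Emulator and Its Error Measures

All unmarked amplitudes stay equal during the emulation [4]. The state after $l$ iterations is therefore a pair of integers: the marked amplitude $a_l$ and the unmarked amplitude $b_l$, both in units of $2^{-f}$. They evolve by
$$
\begin{gathered}
a_0=b_0=Q(2^{f-n/2}),\qquad \mu_l=Q\Big(\tfrac2N\big((N-1)b_{l-1}-a_{l-1}\big)\Big),\\
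a_l=\mu_l+a_{l-1},\qquad b_l=\mu_l-b_{l-1}.
\end{gathered}\tag{1}
$$
*Truncation*, the case treated in [4], means $Q(u)=\lfloor u\rfloor$. *Rounding to nearest* means that $Q(u)$ is an integer nearest to $u$, with ties broken arbitrarily. We assume enough integer bits to exclude overflow.

The emulator stops after $k$ iterations, where $k$ is the integer nearest to $\frac\pi4\sqrt N$. It outputs the probabilities $2^{-f}Q(2^{-f}a_k^2)$ and $2^{-f}Q(2^{-f}b_k^2)$. As in [4], $\ell_2$ is the Euclidean distance between the $N$ output probabilities and the exact ones. We also consider the *norm defect*
$$\nu_l=4^{-f}\big(a_l^2+(N-1)b_l^2\big)-1,\qquad \nu^*=\max_{0\le l\le k}|\nu_l|.$$

The following parameters are used throughout:
$$K=\tfrac12\sqrt N,\qquad A=2^{f-n+1},\qquad \alpha=\frac AK=2^{f-3n/2+2},\qquad q=\max(1,1/\alpha).$$
Let $\theta=\arcsin N^{-1/2}$ and $\varphi=2\theta$. Then $\varphi=K^{-1}+O(K^{-3})$, $2\cos\varphi=2-K^{-2}$, and $k=\pi K/2+O(1)$.

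### 2.2. Rounding Residues and the Sawtooth Function

Let $\sigma(u)=u-\lfloor u\rfloor-\frac12$. We call $\rho$ a *residue* of $y$ if $y-\rho$ is an integer nearest to $y$. Since rounding is monotone, $|y-X|<\Delta$ implies
$$\sigma(X+\tfrac12+\Delta)-2\Delta\ \le\ \rho\ \le\ \sigma(X+\tfrac12-\Delta)+2\Delta. \tag{2}$$
For coprime integers $p$ and $d\geq 1$, Hermite's identity gives
$$\sum_{l \bmod d}\sigma(u+pl/d)=\sigma(du). \tag{3}$$
For $0<s<1$,
$$\int_0^\infty\sigma(u)u^{s-1}du=\frac{\zeta(-s)}s,\qquad \int_0^\infty\sigma(u+\tfrac12)u^{s-1}du=(2^{-s}-1)\frac{\zeta(-s)}s. \tag{4}$$
The first formula is classical [12, §2.1], and the second follows from it by (3) with $d=2$. Numerically, $\zeta(-\frac12)\approx-0.20789$ and $\zeta(-\frac13)\approx-0.27734$.

### 2.3. Estimates for Exponential Sums

**(E1)** (Erdős–Turán and Koksma [13, Ch. 2].) For a finite index set $J$, real numbers $X_l$ and $\beta$, and $H\ge1$,
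$$\sum_{l\in J}\sigma(X_l+\beta)\ll\frac{|J|}H+\sum_{h\le H}\frac1h\Big|\sum_{l\in J}e(hX_l)\Big|.$$

**(E2)** (Kusmin–Landau [14, Theorem 2.1].) If $F'$ is continuous and monotone with $\|F'\|\ge\lambda>0$ on an interval, then $\sum e(F(l))\ll1/\lambda$ over that interval.

**(E3)** (Van der Corput transform [15, Lemma 5.5.3].) Let $F\in C^4[a,b]$ and $b-a\le M$. Suppose that $0<F''\asymp T/M^2$, $F'''\ll T/M^3$ and $F^{(4)}\ll T/M^4$. Define $\xi_j$ by $F'(\xi_j)=j$. Then
$$\sum_{a\le l\le b}e(F(l))=\sum_{F'(a)\le j\le F'(b)}\frac{e(F(\xi_j)-j\xi_j+\frac18)}{\sqrt{F''(\xi_j)}}+O\Big(\frac M{\sqrt T}+\log\big(F'(b)-F'(a)+2\big)\Big).$$

**(E4)** (Heath-Brown [16, Theorem 1], for the sixth derivative.) If $G\in C^6$ and $|G^{(6)}|\asymp\lambda$ on an interval of length at most $U$, then over that interval
$$\sum e(G(j))\ll 1+U^{1+\epsilon}\big(\lambda^{1/30}+U^{-1/30}+U^{-1/15}\lambda^{-1/90}\big).$$

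## 3. Theoretical Analysis of Rounding Errors

### 3.1. Reduction to a Rounded Oscillator

**Setup.** Put $x_0=0$. For $l\ge1$, put
$$x_l=\frac{2(a_{l-1}+b_{l-1})}N,\qquad r_l=\mu_l-(2b_{l-1}-x_l).$$
Thus $r_l$ is the rounding error made in iteration $l$. Let $\kappa=0$ for rounding to nearest and $\kappa=\frac12$ for truncation, and set
$$y_l=x_l+\kappa,\qquad \rho_l=r_l+\kappa .$$
Then $|\rho_l|\le\frac12$, and $y_l-\rho_l=2b_{l-1}-\mu_l$ is an integer. So $\rho_l$ is a residue of $y_l$ in both rounding modes.

**State Update.** Eq. (1) gives $x_{l+1}-x_l=4b_l/N$ and $x_{l+1}+x_l=4a_l/N$. Hence
$$y_{l+1}-2y_l+y_{l-1}=-K^{-2}(y_l-\rho_l),\qquad y_0=\kappa,\quad y_1=\kappa+\alpha_0. \tag{5}$$
Here $\alpha_0=4b_0/N=\alpha+O(K^{-2})$, and $\alpha_0=\alpha$ when $n$ is even and $f\ge n/2$.

Let $w_j=\sin(j\varphi)/\sin\varphi$. Let $X^{(L)}$ be the solution of the recurrence in (5), with $\rho_l$ replaced by zero, that agrees with $y$ at times $L$ and $L+1$. Variation of constants gives, for $m\ge L$,
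$$y_m=X^{(L)}_m+K^{-2}\sum_{L<l<m}\rho_lw_{m-l},\qquad X^{(0)}_m=\kappa\frac{\cos((m-\frac12)\varphi)}{\cos\theta}+\alpha_0w_m. \tag{6}$$

**Output Error.** Put $z_l=2^{-f}(\sqrt{N-1}\,b_l+ia_l)$, so that $\nu_l=|z_l|^2-1$. An exact iteration multiplies $z$ by $e^{i\varphi}$. The rounding error adds $2^{-f}r_l$ to every amplitude, and hence adds $r_le^{i\theta}/(AK)$ to $z$. Therefore
$$z_m=e^{i(2m+1)\theta}\Big(\gamma+\frac{Z_m}{AK}\Big),\qquad Z_m=\sum_{l=1}^mr_le^{-il\varphi}. \tag{7}$$
Here $\gamma=2^{n/2-f}b_0=1+O(1/(AK))$, and $\gamma=1$ when $n$ is even and $f\ge n/2$.

Suppose $f\ge n$. Then $|z_m|\ll1$ for $m\le k$. Since $(2k+1)\theta=\pi/2+O(1/K)$, the exact marked probability is $1+O(K^{-2})$, and each exact unmarked probability is $O(K^{-4})$. Since $0\le Q(u)\le2u$ for $u\ge0$, each emulated unmarked probability is $O((\operatorname{Re}z_k)^2/N)$. It follows that
$$\ell_2=\big|1-(\operatorname{Im}z_k)^2\big|+O\big(K^{-1}(\operatorname{Re}z_k)^2+K^{-2}\big). \tag{8}$$
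Substituting (7) and using $|Z_k|\ll K$, we obtain
$$\ell_2=\frac{2|\operatorname{Re}Z_k|}{AK}+O(A^{-2}+K^{-2}). \tag{9}$$

### 3.2. The Cubic Law at Low Precision

Write $\langle u\rangle$ for an integer nearest to $u$. Define
$$W(x)=2\int_0^x\langle u\rangle\,du=x^2-\|x\|^2,\qquad T_A=\int_0^A\frac{dx}{\sqrt{A^2-W(x)}},\qquad \delta_A=\frac\pi2-T_A.$$
The oscillator $x''=-\langle x\rangle$, started at $0$ with speed $A$, reaches its turning point at time $T_A$.

**Theorem 1.** *For rounding to nearest, uniformly in $f\ge n$,*
$$\ell_2=\delta_A^2-\tfrac14\delta_A^4+O(N^{-1/2}).$$
*In particular, if $f-n\to\infty$ and $7n/6-f\to\infty$, then*
$$\ell_2\sim C_1\,8^{\,n-f},\qquad C_1=\tfrac14\big(1-2^{-1/2}\big)^2\zeta(-\tfrac12)^2 .$$

*Proof.* **Size of $\delta_A$.** Note that $A\ge2$ is an integer. Put $x=A-u$ and $P=u(2A-u)\ge Au$. Then
$$\delta_A=\int_0^A\Big(P^{-1/2}-(P+\|u\|^2)^{-1/2}\Big)du .$$
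The integrand lies between $\frac12\|u\|^2(P+\|u\|^2)^{-3/2}$ and $\frac12\|u\|^2P^{-3/2}$. Integration by parts and (4) give
$$J_0:=\int_0^\infty\|u\|^2u^{-3/2}du=8(1-2^{-1/2})\,|\zeta(-\tfrac12)|<1 .$$
Thus $0\le\delta_A\le\frac12A^{-3/2}$, and $A^{3/2}\delta_A\to2^{-5/2}J_0$ by dominated convergence. The second assertion therefore follows from the first.

Let $c$ be a small absolute constant. If $A\ge cK$, the first assertion follows from (9) and the bound on $\delta_A$. Assume from now on that $A<cK$.

**Energy.** Put $v_l=K(x_{l+1}-x_l)$, and let $\langle x_l\rangle$ denote the integer $x_l-\rho_l$. By (5) and (7), for $l\le k$,
$$v_l-v_{l-1}=-\langle x_l\rangle/K,\qquad x_l,\,v_l\ll A,\qquad v_0=A+O(1/K).$$
For $1\le m\le k+1$ and $j\le m$ we have $0\le w_j\le(1+o(1))w_m$. So (6) gives
$$x_m\ge(2-\tfrac\pi4-o(1))\,w_m/K>0 .$$
Hence the sequence $x_0,\dots,x_{k+1}$ is concave.

Set $E_l=v_l^2+W(x_l)+\langle x_l\rangle v_l/K$, with $\langle x_0\rangle=0$. A direct calculation gives
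$$E_l-E_{l-1}=\int_{x_{l-1}}^{x_l}\big(2\langle u\rangle-\langle x_l\rangle-\langle x_{l-1}\rangle\big)du .$$
The right side is at most $|x_l-x_{l-1}|\,|\langle x_l\rangle-\langle x_{l-1}\rangle|$ in absolute value. The first factor is $O(A/K)$. By concavity, the second factors sum to $O(A)$ over the steps with $x_l\ne x_{l-1}$.

Let $x(t)$ be the piecewise linear function with $x(l/K)=x_l$. We conclude that
$$x'(t)^2+W(x(t))=A^2+O(A^2/K)\qquad(0\le t\le(k+1)/K). \tag{10}$$

**Timing.** On $[0,A-\frac12]$ we have $A^2-W(x)\ge A(A-x)\ge A/2$. By (10), $|x'|\ge\frac12\sqrt A$ while $x$ is in this range. The jumps of $x'$ are $O(c)$, so $x'$ stays positive until $x$ reaches $A-\frac12$.

On $[A-\frac12,A+\frac12]$ we have $A^2-W(x)=2A(A-x)$. Integrating $dx/x'$ over $[0,A-\frac12]$ therefore shows that the level $A-\frac12$ is reached at time
$$t_*=T_A-A^{-1/2}+O(A^{1/2}/K)<k/K,$$
with speed $\sqrt A+O(A^{3/2}/K)$.

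By (10), $x$ stays below $A+\frac12$. As long as $x>A-\frac12$, each step lowers $x'$ by exactly $A/K$, so
$$x'(t)=A(T_A-t)+O(A^{3/2}/K).$$
A return to $A-\frac12$ would require $x'\le-\frac12\sqrt A$, and hence $t-T_A\ge(\frac12-O(c))A^{-1/2}$. This cannot happen by time $(k+1)/K$, because $\delta_A\le\frac14A^{-1/2}$.

Consequently $v_k=-A\delta_A+O(A^{3/2}/K)$. By (10), $2A(A-x_k)=v_k^2+O(A^2/K)$, and so
$$\operatorname{Im}z_k=\frac{x_k+x_{k+1}}{2A}=1-\tfrac12\delta_A^2+O(1/K).$$
Eq. (8) completes the proof. ∎

### 3.3. Accumulation of the Residues

At higher precision we need the sum $Z_k$ itself. The first lemma shows that earlier rounding errors cannot greatly amplify the accumulation of later ones.

**Lemma 1 (Feedback).** *Let $0\le L<k$, and put*
$$D_L=\sup_{\beta\in\mathbb R}\ \max_{L<m\le k}\Big|\sum_{L<l\le m}\sigma(X_l^{(L)}+\beta)\Big| .$$
*Then $P_m=\sum_{L<l\le m}\rho_l$ satisfies $|P_m|\le e^{16}D_L$ for $L<m\le k$.*

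*Proof.* We have $|w_j-w_{j-1}|\le1/\cos\theta\le2$. Partial summation in (6) gives, for every $L<j\le m$,
$$|y_j-X_j^{(L)}|\le d_m:=2K^{-2}\sum_{L<l<m}|P_l| .$$
Sum (2) over $L<j\le m$ with a common $\Delta>d_m$, and let $\Delta\downarrow d_m$. Since $k\le2K$,
$$|P_m|\le D_L+2kd_m\le D_L+\frac8K\sum_{L<l<m}|P_l| .$$
Induction gives $|P_m|\le(1+8/K)^kD_L\le e^{16}D_L$. ∎

**The Opening Iterations.** Define the length and the strength of the resonance by
$$L_0=K\Big(\frac6{qA}\Big)^{1/3},\qquad \Lambda=\frac{L_0}q .$$
Thus $\Lambda\asymp\alpha K^{2/3}$ for $\alpha\le1$, and $\Lambda\asymp\alpha^{-1/3}K^{2/3}$ for $\alpha\ge1$.

Put $g=\alpha_0/(6K^2)$. Taylor expansion in (6), together with $|\rho_l|\le\frac12$ and $|w_j|\le j$, gives for $f\ge n/2$ and $l\le m\le K$
$$y_l=\kappa+\alpha_0l-gl^3+O(\Delta_m),\qquad \Delta_m=\frac{\alpha m^5}{K^4}+\frac{m^2+\alpha m}{K^2}. \tag{11}$$

For even $n$, the number $\alpha$ is a power of two, with denominator $q$. In that case define
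$$I=\begin{cases}-(1-2^{-1/3})\,|\zeta(-\frac13)|&\text{for rounding to nearest with }q=1,\\ |\zeta(-\frac13)|&\text{otherwise.}\end{cases}$$

**Lemma 2 (Resonance).** *Let $n$ be even, $f\ge n/2$, $1\le m\le K$, and $R=m/L_0$. Then*
$$\sum_{l\le m}\rho_l=\Lambda\Big(I+O\big(\min(1,R^{-2})+(q\Delta_m)^{1/3}\big)\Big)+O(q+R^3+m\Delta_m).$$

*Proof.* By (2) and (11), up to an error $O(m\Delta_m)$, the sum lies between two sums of the form
$$S(\beta)=\sum_{l\le m}\sigma(\beta+\alpha l-gl^3),\qquad \beta=\kappa+\tfrac12+O(\Delta_m).$$

Split the range into blocks $jq<l\le(j+1)q$. The incomplete block contributes $O(q)$. Put $u_j=g(jq)^3$. Since $u-\sigma(u)$ is nondecreasing, (3) shows that the sum over block $j$ lies between
$$\sigma(q\beta-qu_j)-q(u_{j+1}-u_j)\quad\text{and}\quad\sigma(q\beta-qu_{j+1})+q(u_{j+1}-u_j).$$
The terms $q(u_{j+1}-u_j)$ add up to at most $qgm^3=R^3$. The function $s\mapsto\sigma(q\beta-qgs^3)$ has total variation $O(1+R^3)$ on $[0,m]$. Comparing both Riemann sums with its integral, and substituting $u=qgs^3$, we get
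$$S(\beta)=\Lambda I_R(q\beta)+O(q+R^3),\qquad I_R(b)=\frac13\int_0^{R^3}\sigma(b-u)u^{-2/3}du .$$

Translating the function $u^{-2/3}\mathbf 1_{(0,R^3)}$ by $h$ changes it by at most $6|h|^{1/3}$ in $L^1$. Hence $I_R(b)-I_R(b')\ll|b-b'|^{1/3}$, uniformly in $R$. Integration by parts gives $I_R(b)=I_\infty(b)+O(\min(1,R^{-2}))$.

Finally, $q(\kappa+\frac12)$ is an integer except when $\kappa=0$ and $q=1$, where it equals $\frac12$. In both cases (4) gives $I_\infty(q(\kappa+\frac12))=I$. ∎

**The Remaining Iterations.** For the rest of this subsection assume $|f-3n/2|\le n/200$, with $n$ of either parity. Then
$$K^{-1/100}\ll\alpha\ll K^{1/100},\qquad \Lambda\gg K^{0.656}.$$
Put $L=\lfloor K^{3/4}\rfloor$ and $\eta=1/2000$. The classical second-derivative method bounds $D_L$ by about $K^{2/3}$, which is as large as the resonance. We need a power saving beyond it.

**Lemma 3 (Cancellation).** *Under these assumptions, $D_L\ll\Lambda K^{-\eta}$.*

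*Proof.* By (6),
$$X^{(L)}_l=X^{(0)}_l+K^{-2}\sum_{j\le L}\rho_jw_{l-j}.$$
This differs from $A\sin l\varphi$ by a sinusoid of frequency $\varphi$ and amplitude $O(1)$. So $X^{(L)}_l=B\sin(l\varphi+\chi)$ with $B=A+O(1)$ and $\chi\ll1/A$.

Write $t=\xi\varphi+\chi$ for real $\xi$. Split any subinterval of $(L,k]$ into $O(\log K)$ pieces, on each of which $\tau\le t\le\min(2\tau,2)$ for some $K^{-1/4}\ll\tau\ll1$.

On one piece, apply (E3) to $F(\xi)=-hB\sin t$, with $M=2K\tau$ and $T=hA\tau^3$. Put $V=hB\varphi\asymp h\alpha$, so that $F'=-V\cos t$. The transformed sum runs over an interval of length $O(U)$, where $U=V\tau^2$. Its weights $F''(\xi_j)^{-1/2}$ are $\asymp K^{1/2}(V\tau)^{-1/2}$ and have at most two monotone parts.

The transformed phase $G(j)=F(\xi_j)-j\xi_j$ satisfies
$$G'(j)=-\xi_j=-\varphi^{-1}\big(\tfrac\pi2+\arcsin(j/V)-\chi\big).$$
The fifth derivative of $\arcsin u$ is $(9+72u^2+24u^4)(1-u^2)^{-9/2}$, and $1-(j/V)^2=\sin^2t\asymp\tau^2$. Hence
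$$|G^{(6)}|\asymp KV^{-5}\tau^{-9}=K\tau U^{-5}.$$

We will only use $h\le K$. By (E4) and partial summation, the sum of $e(hX_l^{(L)})$ over the piece is
$$\ll K^{1/2+\epsilon}(V\tau)^{-1/2}\Big(1+U^{5/6}(K\tau)^{1/30}+U^{29/30}+U^{89/90}(K\tau)^{-1/90}\Big)+\log K .$$
The term $1$ absorbs the error $M/\sqrt T$ of (E3), and it contributes $O(K^{5/8+\epsilon}\alpha^{-1/2})=O(K^{0.63+\epsilon})$. The other three terms increase with $\tau$, so they contribute
$$\ll K^{1/2+\epsilon}\big(V^{1/3}K^{1/30}+V^{7/15}+V^{22/45}K^{-1/90}\big). \tag{12}$$

Take $H=K^{1+\eta}/\Lambda$ in (E1), so that its first term is $O(\Lambda K^{-\eta})$. For $h\le H$ we have $V\ll K^{1/3}Y$, where $Y=K^\eta\max(1,\alpha)^{4/3}$. Thus (12) is
$$\ll K^{59/90+\epsilon}Y^{1/2}\asymp\Lambda K^{-1/90+\eta/2+\epsilon}\max(\alpha,\alpha^{-1})\ll\Lambda K^{-1/900+\eta/2+\epsilon}.$$
Summing over the pieces and over $h$ costs $O(\log^2K)$. Since $3\eta/2<1/900$, a small enough $\epsilon$ gives the claim. ∎

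**Lemma 4 (Total Residue).** *Let $|f-3n/2|\le n/200$. If $n$ is even, then*
$$\sum_{l\le k}\rho_le^{-il\varphi}=\Lambda\big(I+O(K^{-\eta})\big),$$
*and every partial sum is $O(\Lambda)$. If $n$ is odd, every partial sum, including the full one, is $O(\Lambda K^{-\eta})$.*

*Proof.* By Lemmas 1 and 3 and partial summation, the terms with $L<l\le m$ contribute $O(\Lambda K^{-\eta})$ for every $m\le k$. For $l\le L$, replacing $e^{-il\varphi}$ by $1$ costs $O(L^2/K)=O(K^{1/2})$. Also,
$$\Delta_L\ll\alpha K^{-1/4},\qquad L\Delta_L\ll K^{0.51},\qquad q\Delta_L\ll K^{-0.24}.$$

If $n$ is even, apply Lemma 2. For $m=L$ we have $K^{1/12}\ll R$ and $R^3\ll K^{0.26}$, which gives the asymptotic formula. For $m\le L$ the same lemma gives the bound $O(\Lambda)$.

If $n$ is odd, then $\alpha=2^j\sqrt2$ for an integer $j$ with $2^{|j|}\ll K^{1/100}$. Since $\|h\sqrt2\|\gg1/h$ for all $h\geq1$, we get $\|h\alpha\|\gg h^{-1}K^{-1/100}$.

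For $h\le K^{1/5}$ and $\xi\le L$, the derivative of $h(\alpha_0\xi-g\xi^3)$ is monotone and equals $h\alpha+O(K^{-0.29})$. So (E2) bounds the corresponding exponential sum by $O(hK^{1/100})$. Now (E1) with $H=K^{1/5}$, together with (2) and (11), gives $\sum_{l\le m}\rho_l\ll K^{0.55}$ for $m\le L$. ∎

### 3.4. Impact on the Measurement Probability Distribution

Put
$$C_2=4\cdot12^{1/3}\,|\zeta(-\tfrac13)|\approx2.54 .$$

**Theorem 2.** *Let $|f-3n/2|\le n/200$.*

*(a) For rounding to nearest and even $n$,*
$$\ell_2=\big(C_2+O(N^{-1/4000})\big)N^{-2/3}\times\begin{cases}1,&f\le 3n/2-3,\\ (1-2^{-1/3})\,2^{-\frac43(f-3n/2+2)},&f\ge 3n/2-2.\end{cases}$$

*(b) For rounding to nearest and odd $n$, we have $\ell_2\ll N^{-2/3-1/4000}$.*

*(c) For truncation and even $n$,*
$$2^{f-n}\ell_2=\frac12+q^{-4/3}\big(3\cdot2^{n-f}\big)^{1/3}\Big(\zeta(-\tfrac13)+O(N^{-1/4000})\Big).$$

*Proof.* Since $r_l=\rho_l-\kappa$ and $\sum_{l\le k}\cos l\varphi=K+O(1)$, Lemma 4 gives
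$$\operatorname{Re}Z_k=-\kappa K+\Lambda\big(I+O(K^{-\eta})\big),$$
with $I$ replaced by $0$ for odd $n$. Insert this into (9). We have
$$\frac{\Lambda}{AK}=6^{1/3}(qA)^{-4/3},\qquad qA=K\max(1,\alpha),\qquad K^{-4/3}=2^{4/3}N^{-2/3}. \tag{13}$$
The error term in (9) is $O(K^{-1.98})$, which is negligible. Also $K^{-\eta}\asymp N^{-1/4000}$, and for even $n$ we have $q\ge2$ exactly when $f\le3n/2-3$. Parts (a) and (b) follow with $\kappa=0$. Part (c) follows with $\kappa=\frac12$, since $\Lambda/K=q^{-4/3}(3\cdot2^{n-f})^{1/3}$. ∎

The plateau comes from the identity $qA=K$ in (13), which removes $f$ from the main term.

Parts (a) and (b) also show that a larger search can be more accurate. For even $n$ and $3n/2-n/200+2\le f\le3n/2-3$, adding one qubit at the same $f$ multiplies the error by $O(N^{-1/4000})$.

### 3.5. Impact on the Norm of the State

The narrow range in Theorem 2 is imposed by Lemma 3. The resonance itself is present over a range of about $n/6$ bits.

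**Theorem 3.** *Let $n$ be even and use rounding to nearest.*

*(a) Let $4n/3<f\le3n/2-3$. Put $R_1=2^{(f-4n/3)/4}$ and $m=\lfloor R_1N^{1/3}\rfloor$. Then*
$$\nu_m=\big(C_2+O(1/R_1)\big)N^{-2/3}.$$

*(b) There is an absolute $c_0>0$ such that $\nu^*>c_0N^{-2/3}$ for all $n/2\le f\le3n/2-3$.*

*(c) There is an absolute $C_0$ such that $\nu^*\le C_0N^{-2/3}$ whenever $|f-3n/2|\le n/200$.*

*Proof.* (a) Apply Lemma 2. Here
$$R\asymp R_1\ll K^{1/12},\qquad q\asymp K^{1/3}R_1^{-4},\qquad \Lambda\asymp K^{1/3}R_1^4,\qquad q\Delta_m\ll K^{-1/4}.$$
Also $m\Delta_m\asymp\Lambda R_1q\Delta_m\ll\Lambda K^{-1/6}$. So every error term of that lemma is $O(\Lambda/R_1)$.

Inserting the weights $e^{-il\varphi}$ costs $O(m^2/K)=O(\Lambda/R_1^2)$. Thus $Z_m=\Lambda(I+O(1/R_1))$. By (7), $\nu_m=|1+Z_m/(AK)|^2-1$, and (13) gives the claim.

(b) If $f-4n/3$ exceeds a large constant, use (a). Otherwise $q\gg N^{1/6}$. For $l\le\min(q/2-1,k)$, induction in (5) gives $x_l=l/q<\frac12$ and $b_l=b_0$. It follows that $2^{-f}a_l=(2l+1)/\sqrt N$ and
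$$\nu_l=\frac{(2l+1)^2-1}N .$$
At the largest such $l$, this is $\gg\min(q^2,N)/N\gg N^{-2/3}$.

(c) Lemma 4 gives $Z_m\ll\Lambda$ for all $m\le k$. Now use (7) and (13). ∎

## 4. Comparison with Published Measurements and Precision Design

### 4.1. The Resonance in the Truncation Data

We ran no new simulations, but Theorem 2(c) can be compared with existing data. The table lists every entry of Tables 2 and 3 of [4] with $|f-3n/2|\le4$. These sizes lie outside the asymptotic regime, so the comparison is only an illustration.

| $n$ | $f$ | $q$ | Measured $2^{f-n}\ell_2$ | Two-term formula of Theorem 2(c) |
|---|---|---|---|---|
| 8 | 16 | 1 | 0.414 | 0.437 |
| 12 | 16 | 1 | 0.360 | 0.341 |
| 12 | 20 | 1 | 0.429 | 0.437 |
| 12 | 21 | 1 | 0.448 | 0.450 |
| 16 | 20 | 4 | 0.477 | 0.475 |
| 16 | 24 | 1 | 0.429 | 0.437 |
| 16 | 25 | 1 | 0.449 | 0.450 |
| 16 | 28 | 1 | 0.468 | 0.475 |

The fitted constant $2^{-1.03}\approx0.490$ misses these values by up to $0.13$. The two-term formula has no fitted parameter and misses them by at most $0.023$, and by at most $0.008$ for $n=16$. In particular, it reproduces the dip near $f=3n/2$.

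### 4.2. Consequences for the Number of Fractional Bits

**Low Precision.** At $f=n$ we have $A=2$ and $\delta_2=\frac\pi2-\frac94+\frac{\sqrt2}2$. By Theorem 1, the error with rounding to nearest tends to $7.8\times10^{-4}$ as $n\to\infty$. With truncation, the measured error at $f=n=16$ is $0.49$ [4]. For small $n$, the $O(N^{-1/2})$ term of Theorem 1 can dominate.

**A Jump in the Required Precision.** For even $n$ and rounding to nearest, let $f_{\min}(\varepsilon)$ be the least $f\ge n/2$ with $\nu^*\le\varepsilon$. Theorem 3(b) and (c) give
$$f_{\min}(C_0N^{-2/3})\le\frac{3n}2-\frac n{200}+1,\qquad f_{\min}(c_0N^{-2/3})\ge\frac{3n}2-2 .$$
Tightening the tolerance by the fixed factor $C_0/c_0$ therefore costs at least $n/200-3$ bits. No design formula of the form $f_{\min}=F(n)+\log_2(1/\varepsilon)+O(1)$ can hold for this error measure.

**Removing the Plateau.** For even $n$, the resonance arises because the initial amplitude is a power of two. Start instead from $a_0=b_0=Q(2^{f-(n+1)/2})$, and double the output probabilities.

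Section 3.1 then applies with $f$ replaced by $f-\frac12$, and $\alpha$ becomes $\sqrt2$ times a power of two. The proof of Theorem 2(b) uses only this fact and the bounds $K^{-1/100}\ll\alpha\ll K^{1/100}$. With rounding to nearest, the modified emulator therefore satisfies
$$\ell_2\ll N^{-2/3-1/4000}\qquad\text{for }|f-3n/2|\le n/200 .$$
On the plateau, giving up half a bit of range improves the error by a power of $N$.

## 5. Conclusion

With rounding to nearest and one marked item, the value of an extra bit in Grover emulation depends on the precision already in use. Asymptotically, it divides the error by eight when $f$ lies well between $n$ and $7n/6$. For even $n$, it leaves the leading term unchanged on a range of linearly many bits just below $3n/2$. The cause is a resonance in the first $N^{1/3}$ or so iterations.

These results are asymptotic. The plateau range proved for the final $\ell_2$ error is nonempty only for $n\ge600$, and the power saving $1/4000$ is not optimized. Theorem 3 establishes the plateau down to $f=4n/3$ only for the norm defect at an early iteration. We expect the final error to follow it over the same range. Proving this would require essentially square-root cancellation in the later rounding errors, a problem of the same type as the Gauss circle problem. The asymptotics of the final error between $f=7n/6$ and $f=3n/2-n/200$, and above $f=3n/2+n/200$, remain open.
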